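# Gaussian Sensor Networks with Adversarial Nodes and a Keyless Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game of Akyol, Rose and Başar, in which transmitting and adversarial sensors observe a Gaussian source and share a Gaussian multiple access channel. Power is constrained in expectation and the block length is unrestricted. The known saddle point uses a secret key held by the transmitters and the receiver. We study the minimax distortion when the receiver does not have the key, in two complementary settings. In the first, either the adversaries see the source exactly, or a single adversary sees it at least as accurately as all transmitters combined. Here we find the minimax distortion at all powers, and it exceeds the saddle-point cost. The second setting contains all other symmetric networks. Here the minimax distortion equals the saddle-point cost, provided that the channel noise and jamming power are below an explicit threshold. With one transmitter, both results hold for deterministic codes. This gives counterexamples to two published claims: that uncoded transmission is optimal without coordination, and that lack of coordination always raises the cost.

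**Keywords:** Sensor networks, jamming, Stackelberg game, joint source-channel coding, keyless authentication

## I. Introduction

Uncoded transmission is optimal in a symmetric Gaussian sensor network [3]. Akyol, Rose and Başar [1] added adversarial sensors to this network, following work on the jammed Gaussian test channel [4]–[6]; see [7] for a related discrete game. They showed that if the transmitters and the receiver share secret random signs, the adversaries can do no better than send Gaussian noise. For deterministic encoders, they state that uncoded transmission is optimal [1, Theorem 2] and that the cost is strictly higher [1, Corollary 4]. The extended version [2] restates these claims for identical sensors with fewer adversaries than transmitters, and also considers keys held by the receiver and a subset of the transmitters. Both converse arguments assume that the best attack is a negative multiple of the transmitters' map.

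In this paper, the key is withheld from the receiver, and arbitrary block codes and attacks are allowed. Theorem 1 gives the exact value for the adversaries of the first setting, which we call *dominant*. For example, take a unit-variance source, one transmitter and one adversary, with powers $P_T,P_A$, equal observation noise variances $u>0$, and channel noise variance $\sigma^2$. The deterministic game of [1] then has value

$$1-\frac{(P_T-P_A)^+}{(1+u)(P_T+\sigma^2)},$$

and uncoded transmission is strictly suboptimal whenever $0<P_A<P_T$. Theorem 2 shows that against non-dominant adversaries the receiver does not need the key if noise and jamming are weak enough. For one transmitter, the whole gap between the two games of [1] then disappears. We do not determine the deterministic value for several transmitters.

Several ingredients come from arbitrarily varying channels: imitating the encoder [9], randomizing the jamming power under an expected constraint [10], and bounding a decoder's list by the jammer's power [11]. Sending a short key to the receiver is Ahlswede's idea [8], but a short, low-energy prefix can be overwhelmed here. We instead let the key select sparse times at which the transmitters are silent. Authentication through energy that an adversary cannot remove appears in integrity codes [12] and, closest to our construction, in the overlay codes of Graves et al. [13]. Those codes may reject a block whenever it is attacked. Our receiver must keep estimating under attack, so we need a test under which a false key costs the full received signal power, and two false keys cost twice as much.

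## II. Problem Definition

Signals are vectors of length $N$, and their products are coordinatewise. We write $\langle x,y\rangle=N^{-1}\sum_i x(i)y(i)$ and $\|x\|^2=\langle x,x\rangle$.

The source $S$ is i.i.d. $\mathcal N(0,1)$. Sensor $m$ observes $U_m=S+W_m$. The noise variance is $u>0$ for the transmitters $m\in[1:M]$, and $v\ge0$ for the adversaries $k\in[M+1:M+K]$. The receiver observes

$$Y=\sum_{m=1}^{M}X_m+X_A+Z,\qquad X_A=\sum_{k=M+1}^{M+K}X_k,$$

where $Z$ has variance $\sigma^2>0$. All noises are white, Gaussian, and independent of each other and of $S$. The inputs are Borel functions

$$X_m=g_m(U_m,\kappa),\qquad X_k=g_k(U_k,\theta),$$

with $\mathbb E\|X_m\|^2\le P_T$ and $\mathbb E\|X_k\|^2\le P_A$, where $P_T,P_A>0$. The key $\kappa$ and the adversaries' common randomness $\theta$ are independent of each other, of the source and of the noises. The adversaries know the code.

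The value of the game is

$$\inf_N\ \inf_{\text{code}}\ \sup_{\text{attack}}\ \mathbb E\|S-\hat S\|^2 .$$

We denote it by $J_C$ when $\hat S=h(Y,\kappa)$, by $J_T$ when $\hat S=h(Y)$, and by $J_D$ when there is no key at all. Thus $J_C\le J_T\le J_D$. The two games of [1] correspond to $J_C$ and $J_D$.

Put

$$\alpha=\sqrt{\frac{P_T}{1+u}},\qquad a=M\alpha,\qquad P=a^2\Big(1+\frac uM\Big),\qquad Q=K^2P_A .$$

The saddle point of [1, Theorem 1] has cost

$$J_C=1-\frac{a^2}{P+\sigma^2+Q}.\tag{1}$$

The cost formulas printed in [1] contain misprints, so we recompute all costs from the strategies given there. A random sign and a linear receiver attain (1), and Lemma 1 in Appendix A gives the converse.

The adversaries are **dominant** if $v=0$, or if $K=1$ and $v\le u/M$.

For $t\in[0,1]$ and $B,s>0$, define

$$a_t=a\sqrt{1-t},\qquad s_t=(1-t)P+\sigma^2,\qquad B_t=(1-t)P+tM^2P_T,$$

$$\Gamma(B,s)=\frac{(B-Q)^+}{\max_{0\le q\le Q}(B-q)(s+q)} .$$

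The maximum is attained at the point of $[0,Q]$ nearest to $(B-s)/2$. Hence

$$\Gamma(B,s)\le\frac1{s+Q},\quad\text{with equality if and only if } B\ge s+2Q.\tag{2}$$

## III. Problem Setting I

This section treats dominant adversaries. We first describe the code used in both settings. Its parameters are $t\in[0,1)$, coefficients $c_1,c_2\ge0$, and a small $\epsilon$ with $1/\epsilon$ an integer. Set $\tau=\epsilon^{-19}$ and $L=\epsilon^{-49}$, and let $N$ be a large multiple of $(2/\epsilon)^L$.

*Masks.* Fix public vectors $\gamma_1,\dots,\gamma_L\in\{0,\pm1\}^N$ with the following property. For $i$ uniform on $[1:N]$, the variables $\gamma_\ell(i)$ are independent, with probabilities $\pi_0=\epsilon$ and $\pi_{\pm1}=(1-\epsilon)/2$. For $A\subseteq[1:L]$, let $I_A$ be the set of times at which all masks in $A$ vanish. It has density $\epsilon^{|A|}$. Write $[f]_A$ for the average of $f$ over $I_A$.

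*Transmitters.* The key $\kappa$ is uniform on $[1:L]$, and

$$X_m(i)=\gamma_\kappa(i)\Big(\sqrt{1-t}\,\alpha U_m(i)+\sqrt{tP_T}\Big).\tag{3}$$

*Receiver.* Let $F=\min(Y^2,\tau)$. A key $\ell$ is *accepted* if

$$[F]_A-[F]_{A\cup\{\ell\}}\ge(1-2\epsilon)B_t\quad\text{for all }A\not\ni\ell\text{ with }|A|\le2.\tag{4}$$

If $\|Y\|^2\le3B_t+\sigma^2$ and exactly $j\in\{1,2\}$ keys are accepted, the output is

$$\hat S=c_j\sum_{\ell\text{ accepted}}\gamma_\ell\big(Y-M\sqrt{tP_T}\,\gamma_\ell\big).\tag{5}$$

Otherwise $\hat S=0$.

**Theorem 1.** *If the adversaries are dominant, then*

$$J_T=1-\max_{0\le t\le1}a_t^2\,\Gamma(B_t,s_t).\tag{6}$$

*If in addition $M=1$, then*

$$J_D=J_T=1-\frac{(P_T-Q)^+}{(1+u)(P_T+\sigma^2)}.\tag{7}$$

*Proof.* The maximum exists by continuity. The lower bound in (6) is Lemma 2 in Appendix A.

For the upper bound, $\hat S=0$ suffices if the maximum is zero. Otherwise fix a maximizer $t<1$, write $B=B_t>Q$ and $s=s_t$, and let $q$ attain the maximum in $\Gamma(B,s)$. Use the code (3)–(5) with $c_1=a_t/(s+q)$ and $c_2=0$. Define

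$$\Lambda(e)=c_1^2(s+2q)\Big(1-\frac{e}{\min(B,\,s+2q)}\Big).$$

For $e\ge0$,

$$\Lambda(e)\le c_1^2(s+2q-e)=2c_1a_t-c_1^2(s+e),$$

and $\Lambda(e)\le0$ for $e\ge B$.

Lemma 3 in Appendix B describes the realized gain $G=\|S\|^2-\|S-\hat S\|^2$ in terms of the realized adversarial energy $e=K\sum_k\|X_k\|^2$. In its case (i), the inequality above gives $G\ge\Lambda(e)-O(\epsilon)$. In cases (ii) and (iii), we have $G=0$ and $e\ge B-O(\epsilon)$, so the same bound holds. Lemma 4 now gives $J_T\le1-\Lambda(Q)$, and also $J_D\le1-\Lambda(Q)$ if $M=1$.

There are three cases:

| Range | $q$ | $\Lambda(Q)$ |
|---|---|---|
| $B\le s$ | $0$ | $a_t^2(B-Q)/(Bs)$ |
| $s\le B\le s+2Q$ | $(B-s)/2$ | $4a_t^2(B-Q)/(B+s)^2$ |
| $B\ge s+2Q$ | $Q$ | $a_t^2/(s+Q)$ |

In each of them $\Lambda(Q)=a_t^2\Gamma(B,s)$, which proves (6).

If $M=1$, then $B_t=P=P_T$ for all $t$, and

$$a_t^2\,\Gamma(P,s_t)\le\frac{(P-Q)^+}{P}\,\frac{a_t^2}{s_t}\le\frac{(P-Q)^+}{P}\,\frac{a^2}{s_0}.$$

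Both inequalities are equalities at $t=0$, because $P<s_0$. This proves (7). ∎

**Corollary 1.** *If the adversaries are dominant, then $J_T>J_C$.*

*Proof.* For $t>0$, (2) gives $a_t^2\Gamma(B_t,s_t)\le a_t^2/(s_t+Q)<a^2/(s_0+Q)$. For $t=0$, inequality (2) is strict, since $B_0<s_0$. ∎

**Corollary 2.** *Uncoded transmission $X_m=\alpha U_m$, with any receiver, is strictly suboptimal among deterministic codes in each of the following cases:*

*(a) $M=1$, the adversaries are dominant, and $Q<P_T$;*

*(b) $M$ and $K$ are arbitrary, and $(1+v)a^2\le Q<MP_T$. This range is nonempty when $M(1+v)<1+u$.*

*Proof.* (a) Against $X_k=-\delta U_k$ all variables are jointly Gaussian, so the least cost is

$$1-\frac{(a-K\delta)^2}{s_0-2aK\delta+O(\delta^2)}=1-\frac{a^2}{s_0}+\frac{2aK}{s_0}\Big(1-\frac{a^2}{s_0}\Big)\delta+O(\delta^2).\tag{8}$$

This attack uses power $O(\delta^2)$. It can therefore be mixed with the mirror attack of Lemma 2, played with probability $Q/P_T-O(\delta^2)$. Since $a^2<s_0$, the resulting cost exceeds (7) for small $\delta>0$.

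(b) The attack $X_k=-(a/K)U_k$ is admissible and makes $Y$ independent of $S$. So uncoded transmission has cost 1.

Instead, give each transmitter its own fraction $1/M$ of the block, in which it uses power $MP_T$ and the deterministic one-transmitter code of Theorem 1. The analysis of that code does not use dominance. Its guarantee (14) is affine in the adversarial energy, so it can be averaged over the sub-blocks, with observations from other sub-blocks counted as part of $\theta$. This gives

$$J_D\le1-\frac{MP_T-Q}{(1+u)(MP_T+\sigma^2)}<1.\qquad∎$$

**Remark 1.** The strategy pair of [1, Theorem 2] can miss the value in either direction. Let $M=K=1$, $P_T=1$, $P_A=1/4$ and $u=v\downarrow0$. For $\sigma^2=1/2$, its cost tends to $2/3$, while $J_D\to1/2$. If also $\sigma^2\downarrow0$, its cost tends to $0$, while $J_D\to1/4$.

**Remark 2.** For $M\ge2$ and $P\le Q<M^2P_T$, the maximum in (6) requires $t>0$. The constant term in (3) carries no information about the source, but it adds coherently and makes imitation more expensive.

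**Remark 3.** For $K=1$, the value is the same if the adversary must be deterministic. Against a fixed code, the cost and power of a randomized attack are matched by a finite mixture of deterministic attacks. Since $U_{M+1}$ has no atoms, Lyapunov's convexity theorem replaces this mixture by a single one.

## IV. Problem Setting II

We now treat non-dominant adversaries. Define

$$\omega_1=\frac{(1-1/K)\,v}{1+u/M},\qquad \omega_2=\frac{1+v}{1+u/M},$$

$$\eta=\max\Big\{\frac{\omega_1}{1+8\omega_1},\ \frac18\big[(1-\omega_2^{-1/2})^+\big]^2\Big\}.$$

Then $\eta\le1/8$, and $\eta>0$ exactly when the adversaries are not dominant.

**Theorem 2.** *(a) If $\sigma^2+2Q\le\eta P$, then $J_T=J_C$. If in addition $M=1$, then $J_D=J_C$.*

*(b) If $K\ge M$, $v\le u$ and $\sigma^2+2Q>KMP_T-P$, then $J_T>J_C$.*

*Proof.* (a) Use the code with $t=0$ and $c_1=a/(s_0+Q)$. Put

$$\lambda=c_1^2,\qquad \Lambda(e)=\lambda(P+\sigma^2+2Q-e).$$

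Then $1-\Lambda(Q)=J_C$. By Lemma 4, it suffices to choose $c_2$ so that $G\ge\Lambda(e)-O(\epsilon)$ in all three cases of Lemma 3. We omit the $O(\epsilon)$ terms.

Case (i) is exactly this inequality. In case (ii), $G=0$ and $e\ge2P$, so $\Lambda(e)\le0$.

In case (iii), the received jamming energy $e_0=\|X_A\|^2$ is at least $P$. By (13) and $e\ge e_0$,

$$e\ge(1-\mu)e_0+\omega Px^2\tag{9}$$

for either of the choices

$$(\mu,\omega)=(0,\omega_1),\qquad\text{or, if }\omega_2>1,\qquad \mu=\frac{\sqrt{\omega_2}-1}{8\omega_2},\quad \omega=\mu\omega_2 .$$

Let $\zeta=\omega/(1+8\omega)\le1/8$. For these two choices, $\zeta-\mu$ equals the two terms in the definition of $\eta$. Take a choice with $\zeta-\mu=\eta$. Then $\omega>0$ and $\mu\le1/32$.

Set $c_2=\lambda P\zeta/a$. Since $c_2^2=\lambda\zeta^2P^2/(s_0+Q)^2$,

$$4c_2^2\le\lambda/16,\qquad 4c_2^2(2P+\sigma^2)\le8\lambda\zeta^2P.\tag{10}$$

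By (12) and (9),

$$G+\lambda e\ge2\lambda P\zeta(1-x)-4c_2^2(P+\sigma^2+e_0)+\lambda(1-\mu)e_0+\lambda\omega Px^2 .$$

By (10), the right side increases with $e_0$, so we may put $e_0=P$. Minimizing over $x$ then gives

$$G+\lambda e\ge\lambda P\Big(1-\mu+2\zeta-\frac{\zeta^2}{\omega}-8\zeta^2\Big)=\lambda P(1+\eta)\ge\lambda(P+\sigma^2+2Q),$$

as required.

(b) Apply Lemma 2 with $B=KMP_T$. For every $q\ge0$ we have $a_t^2/(s_t+q)\le a^2/(s_0+q)$, so $J_T\ge1-a^2\Gamma(B,s_0)$. By hypothesis $B<s_0+2Q$, and (2) completes the proof. ∎

**Corollary 3.** *Let $M=1$ and $\sigma^2+2Q\le\eta P_T$. Then lack of coordination does not raise the value, and uncoded transmission is strictly suboptimal among deterministic codes.*

*Proof.* The first claim is Theorem 2(a). For the second, let each adversary send $-\delta U_k$ plus a common white Gaussian noise of variance $P_A-\delta^2(1+v)$. Then (8) holds with $s_0+Q$ in place of $s_0$, so the cost exceeds $J_C$ for small $\delta>0$. ∎

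For instance, the corollary applies to $M=1$, $K=2$ and $u=v=1$ whenever $\sigma^2+8P_A\le P_T/12$.

**Remark 4.** If $M=K\ge2$ and $u=v$, then $KMP_T-P=\omega_1P$. The receiver therefore does not need the key when $(\sigma^2+2Q)/P\le\omega_1/(1+8\omega_1)$, and does need it when $(\sigma^2+2Q)/P>\omega_1$. The ratio of these thresholds tends to one as $u\to0$.

## V. Discussion and Conclusion

Corollary 1 and Theorem 2 give a dichotomy: the receiver can do without the key at all sufficiently small noise and jamming powers if and only if the adversaries are not dominant. Dominant adversaries can imitate the network observing $-S$ at the network's own received power. Other adversaries can create a second plausible key at that power, but the two resulting estimates do not cancel.

Three questions remain open. The first is the value of $J_D$ for $M\ge2$; in particular, our counterexamples do not cover identical sensors with $K<M$, the case stated in [2]. The second is the value of $J_T$ for non-dominant adversaries outside the range of Theorem 2(a). The third is the block length required. Our codes come within $\delta$ of the value using $O(\log(1/\delta))$ key bits per block, but their block lengths are far too large for practice.

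## Appendix A: The Noise and Mirror Attacks

We use the Gaussian case of Witsenhausen's lemma [14]. If $(U(i),U'(i))$ are i.i.d. bivariate Gaussian pairs with correlation coefficient $\rho\ge0$, then for all real square-integrable $f$ and $f'$,

$$\operatorname{Cov}\big(f(U),f'(U')\big)\le\rho\sqrt{\operatorname{Var}f(U)\,\operatorname{Var}f'(U')}.$$

The next lemma is Gastpar's converse [3], applied conditionally on the key.

**Lemma 1.** *For any encoders there is $t\in[0,1]$ with the following two properties. First, $\mathbb E\|\sum_{m\le M}X_m\|^2\le B_t$. Second, if $X_A$ is independent white Gaussian noise of variance $q$, then every receiver, even one that knows $\kappa$, has cost at least $1-a_t^2/(s_t+q)$.*

*Proof.* Let $\bar X_m=\mathbb E[X_m\mid\kappa]$ and $\tilde X_m=X_m-\bar X_m$. Define $t$ by $\sum_m\mathbb E\|\bar X_m\|^2=tMP_T$, so that $\sum_m\mathbb E\|\tilde X_m\|^2\le(1-t)MP_T$. Apply Witsenhausen's lemma to each coordinate, given $\kappa$, with $\rho=1/(1+u)$. This yields

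$$\mathbb E\Big\|\sum_m\tilde X_m\Big\|^2\le\big(1+(M-1)\rho\big)(1-t)MP_T=(1-t)P.\tag{11}$$

By Cauchy–Schwarz, $\mathbb E\|\sum_m\bar X_m\|^2\le tM^2P_T$. The two sums are orthogonal in expectation, which proves the first property.

The vector $T=\mathbb E[S\mid U_1,\dots,U_M]$ is i.i.d. $\mathcal N(0,a^2/P)$ and independent of $\kappa$. By (11) and the Gaussian channel bound,

$$I(T;\hat S)\le I(T;Y\mid\kappa)\le\frac N2\log\frac{s_t+q}{\sigma^2+q}.$$

Moreover, $S-T$ is independent of $(T,Y,\kappa)$. The Gaussian rate-distortion bound therefore gives

$$\mathbb E\|S-\hat S\|^2\ge1-\frac{a^2}P+\frac{a^2}P\cdot\frac{\sigma^2+q}{s_t+q}=1-\frac{a_t^2}{s_t+q}.\qquad∎$$

**Lemma 2.** *Fix the encoders and let $t$ be as in Lemma 1. Suppose either that the adversaries are dominant and $B=B_t$, or that $K\ge M$, $v\le u$ and $B=KMP_T$. Then there is an admissible attack under which every receiver $h(Y)$ has cost at least $1-a_t^2\Gamma(B,s_t)$.*

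*Proof.* In the *mirror attack*, the adversaries draw an independent copy $\kappa'$ of the key and form $U_m'=-(S+W_m')$ for $m\le M$. Here $(W'_m)$ is a copy of $(W_m)_{m\le M}$ that is independent of it and of $S$. They arrange that

$$X_A=\sum_{m\le M}g_m(U_m',\kappa').$$

The substitution $(S,W,W',\kappa,\kappa')\mapsto(-S,-W',-W,\kappa',\kappa)$ preserves the joint law and exchanges $(U,\kappa)$ with $(U',\kappa')$. It leaves $Y$ unchanged. Hence $\mathbb E[S\mid Y]=0$, and every receiver has cost at least 1.

This attack needs power at most $B/K^2$ per adversary:

- If $v=0$, all adversaries compute $X_A$ from $S$ and $\theta$, and each sends $X_A/K$. Lemma 1 bounds the power.
- If $K=1$ and $v\le u/M$, take $U_m'=-(U_{M+1}+\xi_m)$. The vectors $(\xi_m(i))_m$ are i.i.d. centered Gaussian with covariance $uI-v\mathbf 1\mathbf 1^{\mathsf T}\succeq0$. Lemma 1 again bounds the power.
- If $K\ge M$ and $v\le u$, assign the indices $m$ to distinct, uniformly random adversaries. Each of these adds independent Gaussian noise of variance $u-v$ to its observation, negates the result, and applies $g_m(\cdot,\kappa')$. The expected power per adversary is at most $MP_T/K$.

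If $Q\ge B$, we are done. Otherwise fix $q\in[0,Q]$. Play the mirror attack with probability $(Q-q)/(B-q)$. In the remaining case, let each adversary send $1/K$ times a common white Gaussian noise of variance $q$. The mixture is admissible, and by Lemma 1 its cost is at least

$$1-\frac{B-Q}{B-q}\cdot\frac{a_t^2}{s_t+q}.$$

Optimizing over $q$ proves the lemma. ∎

## Appendix B: Analysis of the Code

Recall that

$$G=2\langle S,\hat S\rangle-\|\hat S\|^2,\qquad e_0=\|X_A\|^2,\qquad e=K\sum_k\|X_k\|^2 .$$

Then $e_0\le e$, and admissible attacks have $\mathbb Ee\le Q$. Fix $t,c_1,c_2$ and any $Q'<\infty$. Constants in $O(\cdot)$ may depend on these and on the network parameters, but not on $\epsilon$, $N$ or the attack.

**Lemma 3.** *Let $\epsilon$ be small enough, and then $N$ large enough. For every attack with $\mathbb Ee\le Q'$, there is an event of probability $1-O(\epsilon)$ on which one of the following holds.*

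*(i) $G\ge2c_1a_t-c_1^2(s_t+e)-O(\epsilon)$.*

*(ii) $\hat S=0$ and $e\ge2B_t-O(\epsilon)$.*

*(iii) $\hat S$ is given by (5) with $j=2$, and $e_0\ge B_t-O(\epsilon)$. If $t=0$, there is also a real number $x$ such that*

$$G\ge2c_2a(1-x)-4c_2^2(P+\sigma^2+e_0)-O(\epsilon),\tag{12}$$

$$e\ge e_0+\omega_1Px^2-O(\epsilon),\qquad e\ge\omega_2Px^2-O(\epsilon).\tag{13}$$

*Proof.* Write $B=B_t$ and $Y=\gamma_\kappa X+R$, where

$$\tilde X=\sqrt{1-t}\,\alpha\sum_{m\le M}U_m,\qquad X=\tilde X+M\sqrt{tP_T},\qquad R=X_A+Z .$$

The coordinates of $X$ are i.i.d. with second moment $B$.

*Step 1: A typical event.* With $\epsilon$ fixed, $o(1)$ denotes a bound that tends to zero as $N\to\infty$, uniformly over attacks. By Chebyshev's inequality, the following finitely many statements hold together with probability $1-o(1)$.

(a) On each level set of $(\gamma_1,\dots,\gamma_L)$, the average of every monomial of degree at most four in the source and noise variables is within $o(1)$ of its mean.

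(b) For all $\ell$ and all adversaries $k\ne k'$, the inner products

$$\langle X_A,Z\rangle,\qquad\langle X_k,\gamma_\ell W_{k'}\rangle,\qquad\langle X_k,\gamma_\ell(vS-W_k)\rangle$$

are $o(1)$. In each of them, the second vector has independent centered coordinates and is independent of the first. For the last one, note that $vS-W_k$ is uncorrelated with $U_k$.

(c) For $|A|\le3$, we have $[\min(R^2,\tau)]_A\ge\sigma^2-3\sigma^4/\tau-o(1)$. Indeed, given $X_A$ the terms are independent and bounded. Since $|b+Z(i)|$ stochastically dominates $|Z(i)|$ for every real $b$, each has mean at least $\mathbb E\min(Z(i)^2,\tau)\ge\sigma^2-3\sigma^4/\tau$.

By Markov's inequality, also $e\le1/\epsilon$ with probability $1-O(\epsilon)$. Fix a realization with all these properties. Then

$$\|R\|^2=e_0+\sigma^2+o(1)=O(1/\epsilon).$$

None of these properties involves $\kappa$, which is still uniform.

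*Step 2: Most keys are uncorrelated with the attack.* For $V\in\{X,\tilde X,S\}$, property (a) shows that the Gram matrix of $\gamma_1V,\dots,\gamma_LV$ is $(1-\epsilon)\mathbb E[V(1)^2]\,I+o(1)$. Hence

$$\sum_\ell\langle\gamma_\ell V,R\rangle^2=O(\|R\|^2)=O(1/\epsilon).$$

For $z\in\{0,\pm1\}$, put $\phi_z=\min((zX+R)^2,\tau)$ and

$$\Delta_{\ell,z}=\max_{A\not\ni\ell,\ |A|\le2}\big|\big\langle\phi_z,\ (\mathbf 1_{\{\gamma_\ell=z\}}-\pi_z)\mathbf 1_{I_A}\big\rangle\big| .$$

We bound these numbers with the Hoeffding decomposition. For $C\subseteq[1:L]$, let $H_C$ be the span of the products $\prod_{j\in C}\psi_j(\gamma_j)$ in which every factor has average zero. These spaces are mutually orthogonal, since the masks are independent.

Each test function in $\Delta_{\ell,z}$ has norm at most one and lies in the sum of the spaces $H_C$ with $\ell\in C$ and $|C|\le3$. Therefore

$$\sum_\ell\Delta_{\ell,z}^2\le\sum_{|C|\le3}|C|\,\|\operatorname{proj}_{H_C}\phi_z\|^2\le3\tau^2 .$$

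Since $\tau^2/(L\epsilon^{10})=\epsilon$, all but a fraction $O(\epsilon)$ of the keys satisfy

$$\max_z\Delta_{\kappa,z}\le\epsilon^5,\qquad \max_{V\in\{X,\tilde X,S\}}|\langle\gamma_\kappa V,R\rangle|\le\epsilon .$$

Assume from now on that $\kappa$ is such a key.

*Step 3: The true key is accepted.* Let $A\not\ni\kappa$ with $|A|\le2$. Since $F=\sum_z\phi_z\mathbf 1_{\{\gamma_\kappa=z\}}$, Step 2 gives

$$[F]_A=\sum_z\pi_z[\phi_z]_A+O(\epsilon^3),\qquad[F]_{A\cup\{\kappa\}}=[\phi_0]_A+O(\epsilon^2).$$

Thus

$$[F]_A-[F]_{A\cup\{\kappa\}}=(1-\epsilon)\big[\tfrac12(\phi_1+\phi_{-1})-\phi_0\big]_A+O(\epsilon^2).$$

Let $D$ be the set of times at which $(|X|+|R|)^2>\tau$. Outside $D$ nothing is clipped, and everywhere $\phi_{\pm1}\ge\phi_0-2|XR|$. Hence

$$\tfrac12(\phi_1+\phi_{-1})-\phi_0\ge X^2-(X^2+2|XR|)\mathbf 1_D .$$

The density of $D$ is $O(1/(\epsilon\tau))=O(\epsilon^{18})$. The fourth-moment bound in (a) then gives $\|X\mathbf 1_D\|=O(\epsilon^{9/2})$. By Cauchy–Schwarz, the subtracted term has average $O(\epsilon^4)$ over all times, and so $O(\epsilon^2)$ over $I_A$.

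As $[X^2]_A=B+o(1)$, the left side of (4) is at least $(1-\epsilon)B-O(\epsilon^2)-o(1)$. So $\kappa$ is accepted.

*Step 4: The cost of false keys.* By (a) and Step 2,

$$\|Y\|^2=B+\sigma^2+e_0+O(\epsilon).$$

Let $A$ be a set of $j\in\{2,3\}$ accepted keys that includes $\kappa$. Apply (4) while adding these keys one at a time to the empty set. Since $Y=R$ on $I_A$, property (c) gives

$$\|Y\|^2\ge[F]_\emptyset\ge j(1-2\epsilon)B+[F]_A\ge jB+\sigma^2-O(\epsilon).$$

Thus $e_0\ge(j-1)B-O(\epsilon)$. In particular, case (ii) holds if at least three keys are accepted, or if $\|Y\|^2>3B+\sigma^2$. Otherwise the output is (5), with one or two keys.

*Step 5: One accepted key.* Here $\hat S=c_1(\gamma_\kappa^2\tilde X+\gamma_\kappa R)$. By (a), Step 2 and $\gamma_\kappa^3=\gamma_\kappa$,

$$\langle S,\hat S\rangle=c_1a_t+O(\epsilon),\qquad\|\hat S\|^2\le c_1^2(s_t+e_0)+O(\epsilon).$$

Since $e_0\le e$, case (i) holds.

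*Step 6: Two accepted keys.* Let $\ell$ be the false key. Step 4 gives $e_0\ge B-O(\epsilon)$. Suppose that $t=0$. Put $b_k=\langle X_k,\gamma_\ell S\rangle$, and define $x$ by $\sum_kb_k=-ax$. By (a) and Step 2,

$$\langle S,(\gamma_\kappa+\gamma_\ell)Y\rangle=a(1-x)+O(\epsilon).$$

Together with $\|\hat S\|^2\le4c_2^2\|Y\|^2$, this proves (12).

Let $V_k=\gamma_\ell W_k$. By (b), $\langle X_k,V_k\rangle=vb_k+o(1)$, and $\langle X_k,V_{k'}\rangle=o(1)$ for $k'\neq k$. It follows that $\langle X_k,\gamma_\ell U_k\rangle=(1+v)b_k+o(1)$. Since $\|\gamma_\ell U_k\|^2\le1+v+o(1)$, Cauchy–Schwarz gives

$$e\ge K(1+v)\sum_kb_k^2-o(1)\ge(1+v)a^2x^2-o(1).$$

This is the second inequality in (13).

The first inequality is trivial if $K=1$ or $v=0$. Otherwise let $\bar V=K^{-1}\sum_kV_k$. We have

$$\sum_k\langle X_k-X_A/K,\ V_k-\bar V\rangle=-(1-1/K)\,v\,ax+o(1),$$

$$\sum_k\|X_k-X_A/K\|^2=\frac{e-e_0}K,\qquad\sum_k\|V_k-\bar V\|^2\le(K-1)v+o(1).$$

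Cauchy–Schwarz gives $e-e_0\ge(1-1/K)\,v\,a^2x^2-o(1)$, which completes (13). ∎

**Lemma 4.** *Let $\Lambda$ be a fixed nonincreasing affine function such that $G\ge\Lambda(e)-O(\epsilon)$ on the event of Lemma 3. Then every attack with $\mathbb Ee\le Q'$ satisfies*

$$\mathbb E\|S-\hat S\|^2\le1-\Lambda(\mathbb Ee)+O(\sqrt\epsilon).\tag{14}$$

*If $M=1$, a deterministic code has the same guarantee.*

*Proof.* The energy check in the receiver ensures that $\|\hat S\|=O(1)$ always. Outside the event of Lemma 3, we therefore have $G-\Lambda(e)\ge G-\Lambda(0)\ge-O(1+\|S\|)$. By Cauchy–Schwarz, this loses $O(\sqrt\epsilon)$ in expectation, which proves (14).

For $M=1$, add a time $0$, at which the transmitter sends $0$ and the receiver outputs $0$. Define

$$\kappa=1+\big(\lfloor U_1(0)/d\rfloor\bmod L\big),\qquad d=\epsilon\sqrt u/L^2 .$$

Condition on $\theta$ and on all source and noise variables except $W_1(0)$. The probabilities of any two keys differ by at most the total variation distance between $\mathcal N(0,u)$ and $\mathcal N(Ld,u)$, which is at most $\epsilon/L$. So each key has conditional probability at most $(1+\epsilon)/L$.

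The cost on times $1,\dots,N$ is thus at most $1+\epsilon$ times its value under an independent uniform key. In that comparison, the adversaries' observations at time $0$ count as part of $\theta$, and their energy per symbol grows by a factor of at most $1+1/N$. Time $0$ adds $1/(N+1)$ to the cost. For large $N$, all these changes are absorbed in (14). ∎
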